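\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\xs}{\bar{\mathbf{x}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Symmetric Storage Allocations for\\ Optimal Expected Delay: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of spreading a coded data object of unit size over $n$ mobile nodes, within a storage budget $1\le T\le n$, so that a data collector recovers it as early as possible on average.
The collector first meets the nodes at i.i.d.\ exponential times, and only \emph{symmetric} allocations (equal amounts in all nonempty nodes) are considered.
Leong, Dimakis, and Ho found an optimal allocation of this kind, up to a choice between two candidates in one range of parameters, through a series of estimates for harmonic numbers.
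We give a short, self-contained proof of their full theorem.
The expected delay is written as an integral, and one application of the arithmetic--geometric mean inequality bounds it below by an increasing function of a single parameter.
The same argument shows that the optimal number of nonempty nodes is unique, and gives this number in closed form.
\end{abstract}

\section{Introduction}

Suppose that a data object of unit size is coded and stored on $n$ mobile nodes.
Node $i$ holds an amount $x_i\ge 0$ of coded data, and these amounts must fit within a budget $T$, that is, $\sum_{i=1}^n x_i\le T$.
A data collector later moves through the network and reads the contents of each node it meets.
With a suitable code, it can decode as soon as it has read one unit of data in total.
If it first meets node $i$ at time $W_i$, its recovery delay is therefore
\[
D\triangleq\min\Bigl\{d:\sum_{i:\,W_i\le d}x_i\ge 1\Bigr\}.
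\]
The times $W_i$ are taken to be i.i.d.\ exponential, and the objective is to minimize the \textbf{expected recovery delay} $\mathbb{E}[D]$.

This problem was posed by Leong, Dimakis, and Ho \cite{ldh11}.
Their main theorem concerns \emph{symmetric} allocations, in which $m$ of the nodes share the budget equally and the rest are empty.
A larger $m$ gives the collector more useful nodes to meet, but may also require it to meet more of them.
The theorem shows that the best compromise is governed by the fractional part of $T$.
In particular, uncoded replication is an optimal symmetric allocation for every integer budget.

\subsection{Our Contribution}

We prove this theorem \cite[Theorem~1]{ldh11}, for all $n$ and all real budgets $1\le T\le n$, by a much shorter route.

The only earlier proof known to us is the one in the appendix of \cite{ldh11}.
It reduces the values of $m$ to a list of candidates, groups these into blocks, and proves monotonicity within each block by a trapezoidal estimate.
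It then compares the blocks using second-order bounds for harmonic numbers, in two cases, and finally treats $m=n$ separately.
Along the way it needs the signs of four lengthy expressions, which the reader is left to verify.

Our proof treats every $m$ at once, in two steps:
\begin{enumerate}
\item
The arithmetic--geometric mean (AM--GM) inequality, applied under an integral, bounds the expected delay below by an increasing function of a single ratio determined by $m$ and $T$.
\item
A rounding argument finds a value of $m$ that minimizes this ratio, and the bound is exact at that value.
\end{enumerate}
No candidate list, approximation of harmonic numbers, or sign computation of the above kind is needed.

The conclusion is also slightly stronger.
When the fractional part of $T$ is close enough to $1$, the theorem in \cite{ldh11} names two values of $m$ without deciding between them.
We obtain one formula for the optimal $m$ over the whole range of budgets, and show that no other $m$ ties with it.

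\subsection{Other Related Work}

Allocations that maximize the probability of recovery are studied by Leong et al.\ \cite{ldh12} and Sardari et al.\ \cite{sardari}.
Peng et al.\ \cite{peng} optimize the service rate for integer budgets, and find replication to be best among symmetric allocations in their small-file model.

From \cite{ldh11} we take the model, the parametrization \eqref{eq:T} of the budget, and the idea of writing the delay as a sum of terms $1/(ak-v+i)$.
The integral we use for this sum is Euler's classical representation of harmonic numbers.
For $v=1$, the fact that the sum decreases with $k$ is also an instance of the monotonicity of Riemann sums of monotone convex functions; see Kuang \cite{kuang}, and Bennett and Jameson \cite{bj}.
Our proofs do not rely on any of these papers.

Section~\ref{sec:analysis} sets up the analysis and states the results.
Their complete proofs are given in the appendix.

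\section{Theoretical Analysis}
\label{sec:analysis}

\noindent
Our notation follows \cite{ldh11}:
\begin{tabbing}
\; \= $m$ \; \= \kill
\> $n$ \> number of nodes, $n\ge 2$ \\
\> $\lambda$ \> rate of each exponential time $W_i$, $\lambda>0$ \\
\> $T$ \> budget, a real number with $1\le T\le n$ \\
\> $m$ \> number of nonempty nodes, $m\in\{1,\ldots,n\}$
\end{tabbing}
The symmetric allocation $\xs(n,T,m)$ places $T/m$ in each of $m$ nodes, and $E_D(\lambda,T,m)$ is its expected recovery delay.
(Storing less in the same $m$ nodes cannot reduce $D$, so nothing is lost by spending the whole budget.)
The budget can be written in exactly one way as
\begin{equation}
T=a+1-\frac{1}{\ell},\qquad a\in\mathbb{Z}^+,\quad \ell\in[1,\infty),
\label{eq:T}
\end{equation}
namely with $a=\floor{T}$.

\subsection{A Lower Bound for Expected Recovery Delay $\mathbb{E}[D]$}

To each $m$ we attach the two integers
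\begin{equation}
k\triangleq\ceil{\frac{m}{T}},\qquad v\triangleq(a+1)k-m.
\label{eq:kv}
\end{equation}
Here $k$ is the number of nonempty nodes that the collector must meet, and $1\le k\le m$ because $T\ge 1$.
Since $m\le kT=(a+1)k-k/\ell$, we have
\begin{equation}
v\ge\frac{k}{\ell}>0,
\label{eq:v}
\end{equation}
so $v$ is a positive integer.

While $j$ nonempty nodes remain to be met, the wait for the next one is exponential with rate $j\lambda$, by memorylessness.
Adding the means of the first $k$ waits gives the standard formula
\begin{equation}
\lambda E_D(\lambda,T,m)=\sum_{j=m-k+1}^{m}\frac{1}{j}=\sum_{i=1}^{k}\frac{1}{ak-v+i},
\label{eq:delay}
\end{equation}
where $ak-v=m-k\ge 0$.

These sums are awkward to compare because $k$ and $v$ both vary with $m$.
The following bound depends on them only through the ratio $(2v-1)/k$:

\begin{lemma}
\label{lem:bound}
The function
\[
G(t)\triangleq\int_0^1 z^{a-1}(1-z)\,\frac{t}{1-z^t}\,dz
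\]
is finite and strictly increasing for $t>0$.
For every $m\in\{1,\ldots,n\}$, with $k$ and $v$ as in \eqref{eq:kv},
\[
\lambda E_D(\lambda,T,m)\ge G\!\left(\frac{2v-1}{k}\right),
\]
and equality holds if and only if $v=1$.
\end{lemma}

\subsection{Minimization of Expected Recovery Delay $\mathbb{E}[D]$}

The least value of $(2v-1)/k$ turns out to be attained with $v=1$, where Lemma~\ref{lem:bound} is exact.
This determines the optimal symmetric allocation:

\begin{theorem}
\label{thm:main}
Let $\lambda>0$ and $1\le T\le n$.
With $a$ and $\ell$ as in \eqref{eq:T}, put
\[
K\triangleq\floor{\min\left(\ell,\frac{n+1}{a+1}\right)}.
\]
Then $E_D(\lambda,T,m)$ has a unique minimizer over $m\in\{1,\ldots,n\}$, namely
\[
m^*=(a+1)K-1=\floor{KT}.
\]
\end{theorem}

Unwinding the definition of $K$ gives the original theorem:

\begin{corollary}[{Leong, Dimakis, and Ho \cite[Theorem~1]{ldh11}}]
\label{cor:ldh}
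Under the same assumptions, let $q\triangleq\floor{n/T}$.
When $\floor{\ell}\le q$, the allocation $\xs(n,T,m)$ is optimal among symmetric allocations for $m=\floor{\floor{\ell}T}$.
When $\floor{\ell}>q$, it is optimal among them for $m=\floor{qT}$ or for $m=n$.
\end{corollary}

An integer budget has $\ell=1$, so $K=1$ and $m^*=T$, which is uncoded replication.
To see how Theorem~\ref{thm:main} settles the second case of the corollary, take $T=\frac{11}{4}$, so that $a=2$ and $\ell=4$.
Both $n=7$ and $n=8$ have $q=2$, leaving the candidates $m=5$ and $m=n$.
The theorem selects $m^*=5$ when $n=7$, and $m^*=8$ when $n=8$.
Indeed, the sum \eqref{eq:delay} is approximately $0.450$, $0.510$, and $0.435$ for $m=5$, $7$, and $8$, respectively.

\section{Conclusion}

For i.i.d.\ exponential contact times, we derived the symmetric allocation of least expected recovery delay from one use of the AM--GM inequality and one rounding step.
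The argument also gives a closed form for the optimal number of nonempty nodes, and its uniqueness.

Leong, Dimakis, and Ho conjectured that the best symmetric allocation remains optimal when nonsymmetric allocations are admitted \cite{ldh11}.
Our proof does not address this question, since it starts from \eqref{eq:delay}, which assumes symmetry.

\appendix[Proofs of Theorems]

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
For each $t>0$, the integrand of $G(t)$ extends continuously to $[0,1]$, with value $1$ at $z=1$, so $G(t)$ is finite.
For fixed $z\in(0,1)$, the function $t\mapsto 1-z^t$ is strictly concave and vanishes at $t=0$.
Its chord slope $(1-z^t)/t$, which is positive, is therefore strictly decreasing for $t>0$.
Hence $G$ is strictly increasing.

For $y\in(0,1)$, the $2v-1$ numbers $1,y,\ldots,y^{2v-2}$ have geometric mean $y^{v-1}$.
The AM--GM inequality thus gives
\begin{equation}
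y^{v-1}(1-y)\le\frac{1-y}{2v-1}\sum_{j=0}^{2v-2}y^j=\frac{1-y^{2v-1}}{2v-1}.
\label{eq:amgm}
\end{equation}
Starting from \eqref{eq:delay}, we sum a geometric series, apply \eqref{eq:amgm} to the denominator, and substitute $z=y^k$:
\begin{align*}
\lambda E_D(\lambda,T,m)
&=\int_0^1\sum_{i=1}^{k}y^{ak-v+i-1}\,dy\\
&=\int_0^1\frac{y^{ak-1}(1-y^k)}{y^{v-1}(1-y)}\,dy\\
&\ge\int_0^1 y^{ak-1}(1-y^k)\,\frac{2v-1}{1-y^{2v-1}}\,dy\\
&=\int_0^1 z^{a-1}(1-z)\,\frac{(2v-1)/k}{1-z^{(2v-1)/k}}\,dz.
\end{align*}
The last integral is $G\bigl((2v-1)/k\bigr)$.
If $v=1$, then \eqref{eq:amgm} is an identity; if $v\ge 2$, it is strict for every $y\in(0,1)$.
This proves the claim about equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $jT=(a+1)j-j/\ell$, we have
\begin{equation}
\floor{jT}=(a+1)j-1\quad\text{for all integers } 1\le j\le\ell.
\label{eq:floor}
\end{equation}
Now $K\ge 1$, because $\ell\ge 1$ and $a\le T\le n$.
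By the definition of $K$ and \eqref{eq:floor}, the integer $m^*=(a+1)K-1$ lies in $\{1,\ldots,n\}$ and equals $\floor{KT}$.
Thus
\[
(K-1)T\le KT-1<m^*\le KT,
\]
so the pair \eqref{eq:kv} attached to $m^*$ is $(K,1)$.
Lemma~\ref{lem:bound} then gives $\lambda E_D(\lambda,T,m^*)=G(1/K)$.

Next take any $m\in\{1,\ldots,n\}$, with its pair $(k,v)$.
From \eqref{eq:v} and from $(a+1)k=m+v\le(n+1)v$, we get
\[
\frac{k}{v}\le\min\left(\ell,\frac{n+1}{a+1}\right)<K+1.
\]
As $k$, $v$, and $K$ are positive integers, it follows that
\[
k\le Kv+(v-1)\le K(2v-1).
\]
Therefore, by Lemma~\ref{lem:bound},
\begin{align*}
\lambda E_D(\lambda,T,m)
&\ge G\!\left(\frac{2v-1}{k}\right)\\
&\ge G\!\left(\frac{1}{K}\right)=\lambda E_D(\lambda,T,m^*).
\end{align*}
Equality in the first step requires $v=1$, and equality in the second then requires $k=K$.
In that case $m=(a+1)k-v=m^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldh}]
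By \eqref{eq:floor}, $K$ is the largest integer $j$ with $1\le j\le\ell$ and $\floor{jT}\le n$.
If $\floor{\ell}\le q$, then $j=\floor{\ell}$ qualifies, so $K=\floor{\ell}$ and $m^*=\floor{\floor{\ell}T}$.
If $\floor{\ell}>q$, then $j=q$ qualifies, so $K\ge q$.
Either $K=q$, and $m^*=\floor{qT}$; or $K>q$, in which case $KT>n$ and $n\le\floor{KT}=m^*\le n$.
\end{proof}

\end{document}
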